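# A Uniformly Observable Polynomial State Augmentation Exists Exactly When the Motion is Robustly Observable over the Complex Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** State augmentation turns a nonlinear navigation model into a linear time-varying (LTV) system, whose Kalman filter converges globally if that system is uniformly completely observable (UCO). This paper determines when a UCO augmentation exists. The models have state-affine dynamics and polynomial outputs on a smooth algebraic state set, the motions are bounded, and the augmentations are polynomial, with a state matrix that depends only on the input. In this setting, a UCO augmentation exists if and only if the measurements robustly distinguish the true state from every other *complex* state. Moreover, a single finite augmentation, built from the model alone, is UCO along all such motions. For linear dynamics with $n$ states and one output of degree $d\ge2$, all coefficients being arbitrary known signals, the least order of such a universal augmentation is $\binom{(n+1)d-1}{n}-1$. The results are applied to attitude estimation from scalar measurements and to acoustic navigation with unlabeled multipath returns.

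## I. Introduction

A navigation filter should converge however poor its initial estimate may be. State augmentation is one of the few design methods that give this guarantee for nonlinear sensors. Functions of the state are appended to the state until the model becomes linear, the algebraic relations between old and new states are dropped, and a linear Kalman filter is applied.

Morgado, Batista, Oliveira, and Silvestre [1] used the method for an underwater vehicle that carries an Ultra-Short Baseline (USBL) array and a Doppler Velocity Log (DVL) and drifts in an unknown current. With four non-coplanar receivers, their LTV system is UCO. In general, however, dropping the algebraic relations can destroy observability. When that happens, the designer cannot tell whether the augmentation was badly chosen or whether the method cannot work at all.

Earlier work studies one augmentation at a time. Excitation conditions for particular range-based filters are given in [2]–[4]. Fliess and Kupka [5] characterized the systems that can be immersed in state-affine form, which does not make the original state recoverable. Berkane, Theodosis, Hamel, and Dimarogonas [6] constructed an immersion with the fewest auxiliary states for time-invariant systems with quadratic outputs. They assume that it is uniformly observable and leave time-varying systems for future work. Liu and Shen [7] examine the gap between the observability of an embedding and that of the original system, for a class of systems on groups. Sontag's algebraic observability [8] asks that the state be a polynomial in the observables, and does not concern linear filters.

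The present paper answers the existence question for polynomial augmentations of state-affine systems with polynomial outputs, under the assumptions of Section II. Theorem 7 gives a necessary and sufficient condition, stated on the nonlinear system, and shows that one augmentation of the model works whenever any does. The dropped relations can therefore be enforced without giving up linearity. What an augmentation cannot use is the fact that the state is real. Theorem 10 gives an attitude problem with a unique real solution for which, for this reason, every augmentation fails.

The construction has two stages. The first appends the minors of a certain matrix, in order to control states far from the true one. It adapts the Grassmannian parametrization of families of varieties [9, Lecture 21]. The second multiplies the output equations by polynomials. That device is classical for static equations [10], and is used in [11] to intersect a variety with a subspace.

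Section II defines the models, the augmentations, and the observability condition. Section III contains the construction, the main theorem, and the filter. Section IV treats three applications, and Section V concludes.

## II. Problem framework

Consider the system
$$
\dot x=F(u)x+f(u),\qquad y=h(x,u), \tag{1}
$$
where $x\in\mathcal X\subset\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^m$, and $F,f,h$ are real polynomial maps. The input collects all known signals, including any varying sensor geometry. The transition map $\Phi(s,t):x(t)\mapsto x(s)$ is affine, so it also acts on $\mathbb C^n$.

**Assumption 1.** The Zariski closure $\mathcal X_{\mathbb C}\subset\mathbb C^n$ of $\mathcal X$ is smooth, irreducible, and of positive dimension, and $\mathcal X$ is its set of real points. Every transition map sends $\mathcal X$ onto itself.

This covers $\mathbb R^n$, $SO(3)$, and their products, with the usual kinematics. Polynomial identities on $\mathcal X$ remain true on $\mathcal X_{\mathbb C}$.

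**Assumption 2.** Each *motion* $(u,x)$ considered is a solution of (1) on $[0,\infty)$, with $u$ measurable and with $u$ and $x$ bounded.

Norms are Hermitian, and transposes are taken without conjugation. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the motion, but not on time or on the complex state under consideration. On windows of fixed length, all transition matrices below and their inverses are uniformly bounded.

The model of [1], with squared ranges as outputs, is
$$
\dot r=-\mathcal S(\omega)r-v_c-v_r,\qquad \dot v_c=-\mathcal S(\omega)v_c,\qquad \rho_i^2=(r-b_i)^T(r-b_i). \tag{2}
$$
Here $r$ is the transponder position, $v_c$ is the current, $b_i$ are the receiver positions, and $\mathcal S(\omega)$ is the cross-product matrix. The gyro and DVL readings $\omega$ and $v_r$ are the inputs.

Let $G$ be the smallest complex algebraic group of affine maps that contains the transition maps of (1) for all inputs. Let $\bar G$ be its closure in the vector space of all affine maps. Since the generators are real and are joined to the identity $I$ by paths of transition maps, $\bar G$ is an irreducible variety defined over $\mathbb R$. Its elements map $\mathcal X_{\mathbb C}$ into itself.

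An *invariant space* is a finite-dimensional space $V$ of real polynomial functions on $\mathcal X$ that contains $1$ and is closed under differentiation along (1) for every constant input. For a basis $\tau=(1,\tau_1,\dots,\tau_N)$ of $V$, invariance is equivalent to each of the identities
$$
\tfrac{d}{dt}\tau(x)=A(u)\tau(x),\qquad \tau(g\xi)=\Lambda(g)\tau(\xi)\quad(g\in\bar G,\ \xi\in\mathcal X_{\mathbb C}). \tag{3}
$$
Indeed, the first identity makes $V$ stable under transition maps, and stability under $g$ is a Zariski closed condition. The converse follows by differentiation. The matrices $A$ and $\Lambda$ are polynomial, as is seen by evaluating (3) at $N+1$ suitable points.

The space $\mathcal P_j$ of polynomials of degree at most $j$ is invariant. If $U$ and $V$ are invariant, so is the span $UV$ of their products, and hence so is each power $V^k$.

An *augmentation* of order $N$ consists of an invariant space $V\supset\mathcal P_1$ of dimension $N+1$ and a real polynomial matrix $C(u,y)$ such that $C(u,h(x,u))\tau(x)=0$ for all $x$ and $u$. The entries of $C(u,y)\tau(\cdot)$ are called its *rows*. Writing $\tau=(1,z)$ gives the LTV system
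$$
\dot z=A_1(u)z+a_0(u),\qquad -c_0(u,y)=C_1(u,y)z, \tag{4}
$$
and $x$ is an affine function of $z$.

Along a motion, the rows at time $s$, referred to time $t$, are
$$
\ell_{s,t}(\xi):=C(u(s),y(s))\,\tau(\Phi(s,t)\xi).
$$
They belong to $V$ and vanish at $x(t)$. A state error of (4) is the same as a linear functional $\lambda$ on $V$ with $\lambda(1)=0$, and the output error it produces at time $s$ is $\lambda(\ell_{s,t})$. Thus (4) is UCO when there are $T,\alpha>0$ such that
$$
\int_t^{t+T}\|\lambda(\ell_{s,t})\|^2ds\ge\alpha\|\lambda(\tau)\|^2 \tag{5}
$$
for all $t\ge0$ and all such $\lambda$. The upper bound on the Gramian is automatic. Since the Gramian is real, (5) extends to complex $\lambda$.

Two comments on the scope of these definitions are in order. First, any polynomial dynamics that admit an invariant space containing $\mathcal P_1$ take the form (1) in the coordinates $z$, so that form costs no generality.

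Second, the state matrix in [1] depends on the output only because $\rho_i$, rather than $\rho_i^2$, is used as a state. With the squares, its body-frame states and the constant span the invariant space
$$
V_1=\operatorname{span}\{1,\ r,\ v_c,\ r^Tr,\ r^Tv_c,\ v_c^Tv_c\}. \tag{6}
$$
On an invariant space, a polynomial state matrix $A'(u,y)$ brings nothing new. The matrix $A'-A$ can be appended to $C$, and bounded output injection preserves UCO. Liftings that are not polynomial, or whose span is not invariant, are considered only in Theorem 10(iii).

It remains to state the condition on the nonlinear system. For $\xi\in\mathcal X_{\mathbb C}$, define
$$
\Gamma_\xi=\{(g,v,h(g\xi,v)):g\in\bar G,\ v\in\mathbb C^{n_u}\},
$$
$$
\beta(\xi,u,y)=\min\{1,\operatorname{dist}((I,u,y),\Gamma_\xi)\}.
$$
The *backward error* $\beta$ is the smallest joint perturbation of the dead reckoning, the input, and the output that makes $\xi$ consistent with the reading, truncated at one. A motion is *complex observable* if there are $T,\alpha>0$ such that
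$$
\int_t^{t+T}\beta(\Phi(s,t)\xi,u(s),y(s))^2ds\ge\alpha\min\{1,\|\xi-x(t)\|^2\} \tag{7}
$$
for all $t\ge0$ and all $\xi\in\mathcal X_{\mathbb C}$.

One always has $\beta\le\|h(\xi,u)-y\|$, and the two are comparable on bounded sets. For bounded $\xi$, therefore, (7) says that the output energy separates $\xi$ from the true state. For distant $\xi$, it says that small errors in the data cannot make $\xi$ fit them.

The problem is to decide, for a given motion, whether some augmentation is UCO, and to construct one.

## III. Filter design

Section III-A builds an augmentation whose rows detect the backward error, and Section III-B enlarges it by multiplying its rows. Section III-C proves the main theorem, and Section III-D derives the filter.

### A. State augmentation

Call an augmentation *faithful* if its rows include $h(\cdot,u)-y$ and if, for each $\delta>0$ and each bounded set of real pairs $(u,y)$, there is $c>0$ such that
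$$
\beta(\xi,u,y)\ge\delta\quad\Longrightarrow\quad\|C(u,y)\tau(\xi)\|\ge c\|\tau(\xi)\|. \tag{8}
$$

The obvious augmentation need not be faithful. Take $\dot x=u$ and $h=(x_1,x_2+x_1^2)$, with $\tau=(1,x_1,x_2,x_1^2)$ and rows $h-y$. At $y=0$, the points $\xi=(\sigma,-\sigma^2)$ violate (8) as $\sigma\to\infty$.

The next lemma is a qualitative form of an estimate of Ji, Kollár, and Shiffman [12].

**Lemma 1.** *Given $n'$, $D$, and $\delta>0$, there is $K$ with the following property. If an irreducible variety $\Gamma\subset\mathbb C^{n'}$ has degree at most $D$ and distance at least $\delta$ from the origin, then some polynomial $Q$ of degree at most $D$, with coefficients bounded by $K$, vanishes on $\Gamma$ and satisfies $Q(0)=1$.*

*Proof.* It suffices to find uniformly bounded polynomials along a subsequence of any sequence $\Gamma_\nu$ of such varieties. By compactness of the Chow varieties [9, Lecture 21], one may assume that the $\Gamma_\nu$ have a common dimension $\kappa<n'$, and that their projective closures converge in the Hausdorff metric to an algebraic set $\Gamma_\infty$ of dimension $\kappa$.

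The origin is not in $\Gamma_\infty$, so a generic subspace of codimension $\kappa+1$ through the origin has projective closure disjoint from $\Gamma_\infty$. Let $\pi:\mathbb C^{n'}\to\mathbb C^{\kappa+1}$ be a linear map with that kernel. By compactness, $\|\pi\zeta\|\ge c\|(1,\zeta)\|$ for $\zeta\in\Gamma_\nu$ and large $\nu$.

Hence $\pi$ is proper on $\Gamma_\nu$, and $\pi(\Gamma_\nu)$ is a hypersurface of degree at most $D$ that avoids the open ball of radius $c$. Normalize its equation by $q_\nu(0)=1$. Factoring $q_\nu$ on each line through the origin gives $|q_\nu(\zeta)|\le(1+\|\zeta\|/c)^D$. By Cauchy's estimates, the polynomials $q_\nu\circ\pi$ have bounded coefficients. ∎

**Lemma 2.** *Every system (1) that satisfies Assumption 1 has a faithful augmentation.*

*Proof.* Let $d\ge1$ bound the total degree of $h$. Each $\Gamma_\xi$ is a graph over $\Theta=\bar G\times\mathbb C^{n_u}$ and is therefore irreducible. By Bézout's inequality, its degree is at most $D=d^m\deg\bar G$.

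Let $\mathcal F_j$ be the space of restrictions to $\Theta$ of complex polynomials in $(g,v)$ of degree at most $j$. With $\eta\in\mathbb C^m$, put
$$
\mathcal Q_0=\mathcal F_{(d+1)D},\qquad \mathcal Q_1=\bigoplus_{1\le|\gamma|\le D}\mathcal F_D\,\eta^\gamma ,
$$
and fix bases of real polynomials in both spaces. The substitution $\eta=h(g\xi,v)$ is a linear map $\mathcal Q_0\oplus\mathcal Q_1\to\mathcal Q_0$ with matrix
$$
E(\xi)=[\,I\ \ M(\xi)\,],
$$
where $M$ is a real polynomial matrix in $\xi$. The kernel of $E(\xi)$ consists of the elements that vanish on $\Gamma_\xi$.

Let $w(\xi)$ be the exterior product of the rows of $E(\xi)$. Up to sign, its coordinates are the minors of $M(\xi)$ of all sizes, including the empty minor $1$. Let $W$ be their span.

To see that $W$ is invariant, fix $g_0\in G$. The substitution $g\mapsto gg_0$ induces invertible maps $\Pi_0$ and $\Pi_1$ of $\mathcal Q_0$ and $\mathcal Q_1$, and
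$$
M(g_0\xi)=\Pi_0M(\xi)\Pi_1^{-1}.
$$
By the Cauchy–Binet formula, the minors of $M(g_0\xi)$ are linear combinations of those of $M(\xi)$, with coefficients independent of $\xi$.

Let $\operatorname{ev}(u,y)$ be the row vector of the functional $Q\mapsto Q(I,u,y)$, and let $\varphi$ be a basis of $\mathcal P_d$. Take $V=\mathcal P_dW$, with rows
$$
h(x,u)-y,\qquad \varphi(x)\otimes\big(\operatorname{ev}(u,y)\wedge w(x)\big).
$$
If $y=h(x,u)$, then $\operatorname{ev}(u,y)$ annihilates $\ker E(x)$. It then lies in the row space of $E(x)$, and all the rows vanish. So this is an augmentation.

The quotient $\|\operatorname{ev}\wedge w\|/\|w\|$ is the distance from $\operatorname{ev}$ to the row space of $E$, which equals the norm of $\operatorname{ev}$ on $\ker E$. Since $\|\tau\|\le K\|\varphi\|\|w\|$, it follows that
$$
\frac{\|C(u,y)\tau(\xi)\|}{\|\tau(\xi)\|}\ge c\sup_{0\ne Q\in\ker E(\xi)}\frac{|Q(I,u,y)|}{\|Q\|}. \tag{9}
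$$
Suppose that $\beta(\xi,u,y)\ge\delta$, and apply Lemma 1 to $\Gamma_\xi$ with the origin moved to the bounded point $(I,u,y)$. Restricted to $\Theta\times\mathbb C^m$, the resulting polynomial is an element $Q\in\ker E(\xi)$ with $Q(I,u,y)=1$ and $\|Q\|\le K$. Then (9) gives (8). ∎

### B. Output augmentation

Let $U$ be an invariant space with basis $\varphi$. The *product* of an augmentation $(V,C)$ with $U$ is the augmentation with space $UV$ and rows $\varphi\otimes C(u,y)\tau$. The choice of $U$ rests on the following variant of Macaulay's bound [10].

**Lemma 3.** *Let $J$ be a space of complex forms of degree $d\ge2$ on $\mathbb P^N$, $N\ge1$. Suppose that they have exactly one common zero $o$, and that their differentials span the cotangent space at $o$. Then every form of degree $(N+1)(d-1)$ that vanishes at $o$ lies in the ideal generated by $J$.*

*Proof.* Generic $p_1,\dots,p_N\in J$ meet transversally, by Bertini's theorem away from $o$ and by hypothesis at $o$. Their common zeros form a reduced complete intersection $Z$ of $d^N$ points, so they generate the ideal of $Z$. Choose $p_0\in J$ with no zero on $Z\setminus\{o\}$.

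By the Cayley–Bacharach theorem [13], any $d^N-1$ points of such a set $Z$ impose independent conditions on forms of degree $N(d-1)-1$. Let $H$ have degree $(N+1)(d-1)$ and vanish at $o$. There is then a form $q$ of degree $N(d-1)-1$ such that $H-qp_0$ vanishes on $Z\setminus\{o\}$. This form also vanishes at $o$, and hence lies in $(p_1,\dots,p_N)$. ∎

For an invariant space $V\supset\mathcal P_1$, let $X\subset\mathbb P^N$ be the closure of $\tau(\mathcal X_{\mathbb C})$. Elements of $V$ are linear forms on $\mathbb P^N$. Because $x$ is a linear function of $\tau(x)$, the affine part of $X$ is isomorphic to $\mathcal X_{\mathbb C}$. The other points of $X$ are limits of $[\tau(\xi)]$ with $\xi\to\infty$.

A subspace $J\subset V$ *isolates* $x^*\in\mathcal X$ if its only common zero on $X$ is $[\tau(x^*)]$ and its differentials span the cotangent space of $\mathcal X_{\mathbb C}$ at $x^*$. An invariant space $U$ is a *multiplier space* for $V$ if, whenever $J$ isolates $x^*$,
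$$
UJ=\{p\in UV:p(x^*)=0\}. \tag{10}
$$

**Lemma 4.** *If the homogeneous ideal of $X$ is generated in degrees at most $d$, where $d\ge2$, and $k=(N+1)(d-1)$, then $V^{k-1}$ is a multiplier space for $V$.*

*Proof.* Let $J$ isolate $x^*$. Let $J'$ be spanned by the forms of degree $d$ that vanish on $X$, together with the multiples of degree $d$ of the elements of $J$. Its only common zero is $[\tau(x^*)]$. The differentials of the first family span the conormal space of $X$ at this smooth point, and those of the second span the cotangent space of $X$. Lemma 3 therefore applies to $J'$.

Any $p\in V^k$ equals $H(\tau)$ for a form $H$ of degree $k$. If $p(x^*)=0$, then $H$ lies in the ideal of $J'$. Substituting $\tau$ and taking real parts gives $p\in V^{k-1}J$. The reverse inclusion is clear. ∎

### C. Observability analysis

The link between (5) and (7) is the following condition on an augmentation and a motion: there are $T,\alpha>0$ such that
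$$
\int_t^{t+T}\|\ell_{s,t}(\xi)\|^2ds\ge\alpha\|\tau(\xi)\|^2\min\{1,\|\xi-x(t)\|^2\} \tag{11}
$$
for all $t\ge0$ and all $\xi\in\mathcal X_{\mathbb C}$.

**Lemma 5.** *Along any motion:*

1. *a UCO augmentation satisfies (11);*
2. *if some augmentation satisfies (11), the motion is complex observable;*
3. *if the motion is complex observable, every faithful augmentation satisfies (11).*

*Proof.* For the first claim, put $e=\tau(\xi)-\tau(x(t))$ and apply (5) to $\lambda(p)=p(\xi)-p(x(t))$. The left side of (11) is then at least $\alpha\|e\|^2$. Since $\|\tau(\xi)\|\le\|e\|+K$ and $\|\xi-x(t)\|\le K\|e\|$,
$$
\|\tau(\xi)\|\min\{1,\|\xi-x(t)\|\}\le K\|e\|,
$$
and (11) follows.

For the second claim, it is enough to show that, for bounded $(u,y)$,
$$
\|C(u,y)\tau(\xi)\|\le K\beta(\xi,u,y)\|\tau(\xi)\|. \tag{12}
$$
Indeed, (12) applied at $\Phi(s,t)\xi$, together with $\|\tau(\Phi(s,t)\xi)\|\le K\|\tau(\xi)\|$, turns (11) into (7). If $\beta=1$, then (12) is immediate. Otherwise take $(g,v,\eta)\in\Gamma_\xi$ at distance $\beta$ from $(I,u,y)$. The identities defining an augmentation hold for complex arguments, so $C(v,\eta)\Lambda(g)\tau(\xi)=0$. Hence
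$$
C(u,y)\tau(\xi)=\big[C(u,y)\Lambda(I)-C(v,\eta)\Lambda(g)\big]\tau(\xi).
$$
Polynomials are Lipschitz on bounded sets, which proves (12).

For the third claim, assume (7). If $\|\xi-x(t)\|\le1$, then $\tau(\xi)$ is bounded, and (11) follows from $\beta\le\|h-y\|\le\|\ell_{s,t}(\xi)\|$. If $\|\xi-x(t)\|>1$, then (7) and $\beta\le1$ show that $\beta^2\ge\alpha/(2T)$ on a set of times of measure at least $\alpha/2$. On that set, (8) gives
$$
\|\ell_{s,t}(\xi)\|\ge c\|\tau(\Phi(s,t)\xi)\|\ge c\|\tau(\xi)\|.
$$
Integration gives (11). ∎

Condition (11) tests the Gramian only on vectors that satisfy the algebraic relations among the states. Multiplying the rows removes this restriction.

**Lemma 6.** *If $(V,C)$ satisfies (11) along a motion and $U$ is a multiplier space for $V$, then the product of $(V,C)$ with $U$ is UCO along that motion.*

*Proof.* For complex functionals $\mu$ on $V$, consider the uniformly bounded Gramians
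$$
\mathcal W_t(\mu)=\int_t^{t+T}\|\mu(\ell_{s,t})\|^2ds .
$$
The rows of the product, referred to time $t$, are $(\varphi\circ\Phi(s,t))\otimes\ell_{s,t}$. The bases $\varphi\circ\Phi(s,t)$ and $\varphi$ differ by a matrix with bounded inverse. So the output energy of a functional $\lambda$ on $UV$ is at least
$$
c\sum_i\mathcal W_t\big(\lambda(\varphi_i\,\cdot)\big). \tag{13}
$$

Suppose that the product is not UCO. Then there are times $t_\nu$ and unit functionals $\lambda_\nu$, with $\lambda_\nu(1)=0$, for which (13) tends to zero. Pass to a subsequence along which $\lambda_\nu\to\lambda$, $x(t_\nu)\to x^*\in\mathcal X$, and $\mathcal W_{t_\nu}\to\mathcal W$.

The matrix of $\mathcal W$ is real and positive semidefinite, so $\mathcal W(\mu)=\sum_j|\mu(p_j)|^2$ for some $p_j\in V$. Let $J$ be their span. By (13), $\lambda$ annihilates $UJ$.

Since $\ell_{s,t}(x(t))=0$, every $p_j$ vanishes at $x^*$. Taking $\mu$ to be evaluation at $\xi$ and passing to the limit in (11) gives
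$$
\sum_j|p_j(\xi)|^2\ge\alpha\|\tau(\xi)\|^2\min\{1,\|\xi-x^*\|^2\},\qquad\xi\in\mathcal X_{\mathbb C}.
$$
This excludes any other affine common zero. After division by $\|\tau(\xi)\|^2$, it excludes common zeros of $J$ at the points of $X$ at infinity. Near the smooth point $x^*$, it shows that no nonzero tangent vector is annihilated by all the $dp_j$.

Thus $J$ isolates $x^*$. By (10), $\lambda$ annihilates every element of $UV$ that vanishes at $x^*$. It also annihilates $1$, so $\lambda=0$, a contradiction. ∎

The main result can now be stated.

**Theorem 7.** *Let (1) satisfy Assumption 1. There is an augmentation $\mathcal A^*$, depending only on the system, such that for every motion satisfying Assumption 2 the following are equivalent:*

*(a) the motion is complex observable;*

*(b) some augmentation is UCO along the motion;*

*(c) $\mathcal A^*$ is UCO along the motion.*

*The product of any faithful augmentation with any multiplier space for it can serve as $\mathcal A^*$.*

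*Proof.* Such a product exists by Lemmas 2 and 4, and neither construction involves a motion. Clearly (c) implies (b). The first two parts of Lemma 5 show that (b) implies (a). Its third part and Lemma 6 show that (a) implies (c). ∎

An augmentation with the property of $\mathcal A^*$ will be called *universal*.

### D. Kalman filter

The Kalman filter for (4), with unit weights for simplicity, is
$$
\begin{aligned}
\dot{\hat z}&=A_1\hat z+a_0-PC_1^T(C_1\hat z+c_0),\\
\dot P&=A_1P+PA_1^T+I-PC_1^TC_1P,\qquad P(0)=I.
\end{aligned} \tag{14}
$$
All coefficients are evaluated at the measured input and output, so the noise enters multiplicatively. The estimate $\hat x\in\mathbb R^n$ is read from $\hat z$ and is not required to lie on $\mathcal X$.

**Theorem 8.** *If an augmentation is UCO along a motion, there are $\epsilon_0,\gamma,K>0$ with the following property. For all measurable errors in $(u,y)$ bounded by $\epsilon\le\epsilon_0$, and for every initial estimate,*
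$$
\|\hat x(t)-x(t)\|\le K\big(e^{-\gamma t}\|\hat z(0)-z(0)\|+\epsilon\big).
$$
*Conversely, suppose that $\|\Phi(t,s)\|$ is bounded by a polynomial in $|s-t|$, as it is for (2). If some augmentation has a linear observer with bounded gain and uniformly exponentially stable error dynamics, then the motion is complex observable.*

*Proof.* The noise changes the Gramian by $O(\epsilon)$, so the measured pair $(A_1,C_1)$ is UCO with fixed constants for small $\epsilon$. For a bounded UCO pair with unit process weight, the Riccati solution satisfies $cI\preceq P\preceq KI$ [14], [15].

Since $z$ is bounded, the error $e=\hat z-z$ obeys $\dot e=(A_1-PC_1^TC_1)e+O(\epsilon)$, where the last term does not depend on $e$. Therefore
$$
\tfrac{d}{dt}\,e^TP^{-1}e\le-\|P^{-1}e\|^2+K\epsilon\|e\|,
$$
which gives the estimate.

For the converse, let $L(s)$ be the gain and let $\dot e=A_1e$. Writing $\dot e=(A_1-LC_1)e+LC_1e$ gives
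$$
\|e(t+T)\|\le Ke^{-\gamma T}\|e(t)\|+K_T\|C_1e\|_{L^2(t,t+T)},
$$
with $K$ independent of $T$. By (3), $\|e(t)\|$ is at most a polynomial in $T$ times $\|e(t+T)\|$. For large $T$ the first term can be absorbed. The augmentation is thus UCO, and Theorem 7 applies. ∎

## IV. Applications

The general construction is very large, but much smaller faithful augmentations and multiplier spaces are often available.

Several motions below are *static*: $\Phi\equiv I$, and the rows cycle periodically through a finite list with span $J$. The kernel of the Gramian over a period is then the annihilator of $J$. Such an augmentation is UCO exactly when $J$ contains every element of $V$ that vanishes at the true state. Its product with a multiplier space is UCO whenever $J$ isolates that state.

### A. Linear time-varying systems with a polynomial output

Consider
$$
\dot x=Fx+f,\qquad y=p(x),\qquad x\in\mathbb R^n, \tag{15}
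$$
where the inputs are $F$, $f$, and all coefficients of a scalar polynomial $p$ of degree at most $d$, with $d\ge2$. For $d=2$ this is the single-output case of the time-varying problem raised in [6].

**Theorem 9.** *Let $k=(n+1)(d-1)$. The augmentation of (15) with space $\mathcal P_k$ and rows $x^\gamma(p(x)-y)$, $|\gamma|\le k-d$, is universal. Its order is*
$$
\binom{(n+1)d-1}{n}-1,
$$
*and no universal augmentation of (15) has smaller order.*

*Proof.* Start from $V=\mathcal P_d$, with the monomial basis and the row $p-y$. Subtracting $(p(\xi)-y)\overline{\tau(\xi)}/\|\tau(\xi)\|^2$ from the coefficient vector of $p$ makes $\xi$ consistent with $y$. Hence $\beta\le|p(\xi)-y|/\|\tau(\xi)\|$, and this augmentation is faithful.

Here $X$ is the Veronese image of $\mathbb P^n$. Lemma 3, applied on $\mathbb P^n$, shows that $\mathcal P_{k-d}$ is a multiplier space. Universality follows from Theorem 7.

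For the lower bound, note that $G$ is the full affine group. An invariant space is stable under scalings and differentiation, and the forms of each degree are irreducible under $GL_n$. So every augmentation has space $\mathcal P_j$ for some $j\ge1$. Each row is a polynomial in $(x,u,y)$ that vanishes when $y=p(x)$. It is therefore a multiple of $p(x)-y$, with a cofactor of degree at most $j-d$ in $x$.

Take the static motion $x\equiv0$ in which $p$ cycles through
$$
p_0=x_1+\dots+x_n,\qquad p_i=\prod_{l=0}^{d-1}(x_i-l),\quad i=1,\dots,n.
$$
These polynomials isolate the origin, so the motion is complex observable. If an augmentation with space $\mathcal P_j$ is UCO along it, then
$$
\{q\in\mathcal P_j:q(0)=0\}=\sum_{i=0}^n\mathcal P_{j-d}\,p_i, \tag{16}
$$
where spaces of negative degree are zero. Multiplication by $\mathcal P_1$ carries (16) from $j$ to $j+1$. If $j<k$, it therefore holds for $k-1$.

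Since $k-1\ge n(d-1)$, the space $\mathcal P_{k-1}$ interpolates arbitrary values on the grid $\{0,\dots,d-1\}^n$. On that grid $p_1,\dots,p_n$ vanish. By (16), $\mathcal P_{n(d-1)-2}$ must then interpolate arbitrary values at the $d^n-1$ nonzero grid points.

However, modulo $p_1,\dots,p_n$, this space is spanned by the monomials with all exponents below $d$ and total degree at most $n(d-1)-2$. There are only $d^n-n-1$ of them, a contradiction. ∎

### B. Attitude from scalar measurements

Let $a$ be the known inertial vector from a vehicle to a transponder, and let $b$ be a baseline of its array. The difference of the two squared ranges then gives $a^TRb$. This leads to
$$
\dot R=R\,\mathcal S(\omega),\qquad y=a^TRb,\qquad R\in SO(3), \tag{17}
$$
with input $(\omega,a,b)$, so that several sensors can be read in turn. For measurements of this kind, [16] proves local convergence, allowing for gyro bias, and [17] proves almost global convergence for structured sensor sets under persistent excitation.

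Let $V$ be spanned by $1$ and the entries of $R$.

**Theorem 10.** *The following hold for (17).*

*(i) The product of $(V,\ a^TRb-y)$ with $V$ has order 34 and is universal.*

*(ii) It is UCO along a static motion with four sensors, along which the nine-state augmentation $(V,\ a^TRb-y)$ is unobservable.*

*(iii) There is a static motion with four sensors whose readings determine $R\in SO(3)$ uniquely, with injective differential, but along which every augmentation is unobservable. This remains true when $\tau$ is any $C^1$ map whose span contains $V$, and $A$ and $C$ are arbitrary functions of $(u,y)$ such that $\dot\tau=A\tau$ and $C\tau=0$ for all states and inputs.*

*Proof.* In terms of a unit quaternion $(q_0,q)$,
$$
R-I=2\big(q_0\mathcal S(q)+qq^T-(q^Tq)I\big).
$$
Thus $V$ is the ten-dimensional space of quadratic forms in four variables, and $X\cong\mathbb P^3$. Lemma 3 with $N=3$ and $d=2$ shows that $V$ is its own multiplier space. The space $V^2$ of quartic forms has dimension 35.

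To check faithfulness, suppose that $(a_\nu^TR_\nu b_\nu-y_\nu)/\|\tau(R_\nu)\|\to0$, with complex rotations $R_\nu$ and bounded data. Along a subsequence the data converge, and the polynomials
$$
(a,b,y)\mapsto\frac{a^TR_\nu b-y}{\|\tau(R_\nu)\|}
$$
converge to a nonzero polynomial that vanishes at the limit data. Hurwitz's theorem, on a line through that point on which the limit is not identically zero, gives zeros of these polynomials converging to the point. Hence $\beta\to0$ along the subsequence. This proves (8), and (i) follows from Theorem 7.

For (ii), let $R\equiv I$, let $e_i$ be the coordinate vectors, and take the pairs
$$
(a,b)=(e_1,e_2),\ (e_2,e_3),\ (e_3,e_1),\ (e_1+e_2,e_1+e_2).
$$
Up to constant factors, the rows are
$$
q_1q_2-q_0q_3,\quad q_2q_3-q_0q_1,\quad q_3q_1-q_0q_2,\quad (q_1-q_2)^2+2q_3^2 .
$$
The first three have a simple common zero at $[1:0:0:0]$. Their other common zeros are the three points $[0:e_i]$ and four points of the form $[1:\pm1:\pm1:\pm1]$. The fourth row vanishes at none of these, so the rows isolate $I$. Four rows cannot make nine constant states observable.

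For (iii), let $R\equiv I$ and take
$$
(a,b)=(e_1,e_3),\ (e_3,e_2),\ (e_1,e_1+e_2),\ (e_1-e_3,e_2+e_3).
$$
The readings amount to
$$
R_{13}=R_{32}=0,\qquad R_{11}+R_{12}=1,\qquad R_{33}=1+R_{12}. \tag{18}
$$
The first row of $R$ has unit length, so $R_{12}\in\{0,1\}$. For real $R$, the value $1$ is impossible because it gives $R_{33}=2$, and the value $0$ gives $R=I$. The first three readings have independent differentials at $I$. On the other hand, (18) is also satisfied by the complex rotation
$$
R_*=\begin{bmatrix}0&1&0\\-2&0&\mathrm i\sqrt3\\ \mathrm i\sqrt3&0&2\end{bmatrix}.
$$

Let $\tau$, $A$, $C$ be as in the statement. With $a=0$ the output is zero, so the span of $\tau$ is stable under right translations of $SO(3)$. Its elements are then matrix coefficients of a finite-dimensional representation, and hence are polynomials in $R$.

Fix $\omega=0$, one of the four pairs, and $y=a^Tb$. Each entry of $A(u,y)\tau$ and of $C(u,y)\tau$ is a polynomial that vanishes on the real level set $a^TRb=a^Tb$.

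In quaternions, this level set is cut out by a quadratic form with double eigenvalues $\pm\|a\|\|b\|-a^Tb$. Since $a$ and $b$ are not parallel, the form is nondegenerate and indefinite. Its real zeros are therefore Zariski dense in its complex zeros, and the entries above vanish at $R_*$ as well.

It follows that $\operatorname{Re}\tau(R_*)-\tau(I)$ is a constant solution of the error system with zero output. It is nonzero because $\operatorname{Re}R_*\ne I$. ∎

### C. USBL/DVL navigation with multipath

Return to (2), and suppose that receiver $i$ reports $n_c$ bounded, measurable candidate ranges $\rho_{i1},\dots,\rho_{in_c}$. At each instant one of them is correct, and it is not known which. Treat the candidates as inputs and use the outputs
$$
h_i=\prod_{j=1}^{n_c}\big((r-b_i)^T(r-b_i)-\rho_{ij}^2\big),
$$
whose true value is zero. Removing an unknown association by products or symmetric functions is a known device [18], [19]. For this model, complex states cause no additional obstruction.

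**Theorem 11.** *Suppose that four of the receivers are non-coplanar. A motion is complex observable if and only if there are $T,\alpha>0$ such that*
$$
\int_t^{t+T}\|h(\Phi(s,t)\xi,u(s))\|^2ds\ge\alpha\min\{1,\|\xi-x(t)\|^2\} \tag{19}
$$
*for all $t\ge0$ and all real $\xi\in\mathbb R^6$. In that case, the product of $(V_1^{n_c},\ h-y)$ with a multiplier space is UCO, and its Kalman filter converges globally with no data association.*

*Proof.* Necessity follows from $\beta\le\|h-y\|$. For the rest, by Lemmas 5 and 6 and Theorem 8, it suffices to derive (11) from (19).

Suppose that (11) fails for every positive constant, along times $t_\nu$ and states $\xi_\nu=(r^0,v^0)$. The position component of $\Phi(s,t_\nu)\xi_\nu$ is
$$
r(s)=O(s)\big(r^0-(s-t_\nu)v^0-\chi(s)\big), \tag{20}
$$
where $O$ is a real rotation and $\chi$ is real and uniformly bounded on the window. After passing to a subsequence, there are three cases.

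Suppose first that $\xi_\nu-x(t_\nu)\to0$. By (19), the Gramian of the linearization along the motion is at least $\alpha I$. This real matrix gives the same bound on complex vectors. The Taylor remainder is uniformly quadratic, so (11) holds near $x(t)$ with a fixed constant, a contradiction.

Suppose next that $\xi_\nu$ is bounded and stays away from $x(t_\nu)$. Then $h_i\to0$ in $L^2$ along (20). All factors of $h_i$ have the same imaginary part, so
$$
|h_i|\ge|\operatorname{Im}(r^Tr-2b_i^Tr)|^{n_c}.
$$
Taking differences between receivers and using non-coplanarity gives $\operatorname{Im}r\to0$ in $L^2$. By (20), $\operatorname{Im}\xi_\nu\to0$. The real states $\operatorname{Re}\xi_\nu$ then contradict (19).

Suppose finally that $\xi_\nu\to\infty$. Let $\sigma_\nu\to\infty$ be the norm of the basis (6) at $\xi_\nu$. Since $\|\tau(\xi_\nu)\|\le K\sigma_\nu^{n_c}$, one has $h_i/\sigma_\nu^{n_c}\to0$ in $L^2$. Each factor of $h_i$ is $O(\sigma_\nu)$ and equals $r^Tr-2b_i^Tr+O(1)$. Hence $(r^Tr-2b_i^Tr)/\sigma_\nu\to0$ in $L^2$.

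By non-coplanarity, both $r/\sigma_\nu$ and $r^Tr/\sigma_\nu$ tend to zero in $L^2$. The first limit and (20) give $r^0,v^0=o(\sigma_\nu)$. Consequently
$$
r(s)^Tr(s)=r^{0T}r^0-2(s-t_\nu)\,r^{0T}v^0+(s-t_\nu)^2\,v^{0T}v^0+o(\sigma_\nu),
$$
and the second limit shows that the three coefficients are also $o(\sigma_\nu)$. Every element of the basis (6) is then $o(\sigma_\nu)$, which contradicts the definition of $\sigma_\nu$. ∎

For $n_c=1$, condition (19) holds for every motion, by (20) and non-coplanarity. This agrees with the conclusion of [1].

## V. Conclusions

For state-affine systems with polynomial outputs on a smooth algebraic state set, a bounded motion admits a UCO polynomial augmentation exactly when it is complex observable. A single augmentation of the model serves all such motions. Any stronger excitation requirement comes from the particular augmentation chosen and can be removed by changing it.

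The price is dimension: Theorem 9 shows that the order must in general grow exponentially with $n$. No statistical optimality is claimed for the filters. Outside Theorem 10(iii), it remains open whether non-polynomial liftings, or liftings whose span is not invariant, admit a similar characterization.
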